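# On the Optimal Bound for Transfer of Adversarial Robustness to Downstream Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained representation serves many downstream tasks, so one would like to certify its robustness once, without labels. Nern et al. bound the gap between the adversarial and clean loss of a linear head by the adversarial sensitivity (AS) score of the representation. With $r$ features and $c$ outputs, this score can exceed the best valid constant by a factor of order $\sqrt{r/\log(2c)}$, however much data is available. We replace it by a *pooled sensitivity score*. The resulting bound (i) is never larger, (ii) holds for all heads, losses and labelings simultaneously, and (iii) converges to the best valid constant. We then show that the pooled score is minimax optimal among all certificates computed from unlabeled data. Our upper and lower bounds match up to universal constants, except at very small sample sizes, where they match up to a logarithmic factor and an additive $O(1/n)$. The optimal rate changes from a square root to a cube root as data become scarce.

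## 1 Introduction

Training a small head on a frozen representation is a standard way to solve a new task, and the head often inherits the adversarial robustness of the representation [2]. Nern, Raj, Georgi and Sharma [1] gave a theoretical explanation. Consider a fixed head $W$ on a representation $g$, and a $C_1$-Lipschitz loss with values in $[0,C_2]$. Their main theorem states that, with probability at least $1-\rho$,

$$
\mathcal L_{\rm adv}-\mathcal L\le C_1L_\alpha(W)\,\mathrm{AS}+C_2\sqrt{\frac{\log(2/\rho)}{2n}},\qquad
\mathrm{AS}=\frac1n\sum_{i=1}^n\max_{\|\delta\|\le\epsilon}\|g(x_i+\delta)-g(x_i)\|_2, \tag{1}
$$

where $L_\alpha$ is a matrix norm. In their experiments, the AS score is typically more than ten times the normalized gap that it bounds.

One source of slack is that the AS score measures each displacement along its own direction, while a head must use the same $c$ directions for every input. We remove this slack and determine how much must remain at a finite sample size. Our contributions are as follows:

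- In Thm. 1, we replace AS in (1) by a smaller pooled score. We also improve the deviation term and make the bound uniform over all heads and tasks. Prop. 1 identifies the population version of the score as the best valid constant.
- In Thm. 2, we give a bound that adapts to the individual head. It remains valid if the head is chosen after seeing the sample.
- In Thms. 3 and 4, we find the minimax rate for certifying robustness transfer and show that the pooled score attains it. The lower bound holds even when $g$ is a known ReLU network of polynomial size.

## 2 Related Work

**Transfer Learning & Robustness:** The closest result is (1), and we use the setting of [1]. Other label-free measures of representation robustness rely on mutual information [3], divergences between clean and attacked representations [4, 5], or an adversarial contrastive loss [6]. Excess-risk bounds for robust transfer with labeled data appear in [7, 8]. To our knowledge, none of these works determines the best constant in (1) or how accurately it can be certified.

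**Robustness:** Adversarial Rademacher bounds for linear predictors [9, 10] use one norm ball as the perturbation set of every input. After a representation is applied, this set has arbitrary shape and varies with the input. Chu [11] bounds the robust risk of a given model by growth rates of its loss, which depend on the labels.

**Empirical Processes:** Our proofs borrow several ideas. An empirical optimum is a classical one-sided bound on the population optimum [12]. For $c=1$, our score is the radius of a Minkowski average of random sets [13]. Dual Sudakov estimates have been used to sample sums of norms [14, 15], and Gaussian smoothing combined with a change of measure is a PAC-Bayesian technique [16, 17]. Our hard instances adapt Feldman's random subsets of a spherical code [18], which show that uniform convergence in stochastic convex optimization needs a sample size linear in the dimension. We combine them with the second-moment method [19] to bound every certificate, with sharp dependence on the number of outputs and the level of sensitivity.

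## 3 Pooled Robustness Bound

Let $g:\mathbb R^d\to\mathbb R^r$ be continuous, and consider predictors $Wg(x)$, where $W\in\mathbb R^{c\times r}$ has rows $W_j$. The inputs $x_1,\dots,x_n$ are drawn independently from $P$, and $\hat{\mathbb E}$ is the average over them. The letter $K$ denotes universal constants that may change from line to line. As in [1], $\alpha\in\{1,2,\infty\}$ and

$$
L_1(W)=\sum_j\|W_j\|_2,\qquad L_2(W)=\|W\|_F,\qquad L_\infty(W)=\max_j\|W_j\|_2 .
$$

These norms satisfy $\|Wv\|_\alpha\le L_\alpha(W)\|v\|_2$. Thm. 1 needs no other property, so it also holds with the spectral norm as $L_2$.

A *task* consists of a conditional distribution of labels and a loss $\ell$. It is a $(C_1,C_2)$-task if, on the outputs at clean and perturbed inputs, $\ell(\cdot,y)$ is $C_1$-Lipschitz in $\|\cdot\|_\alpha$ and takes values in $[0,C_2]$. The gap $\mathcal L_{\rm adv}-\mathcal L$ is

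$$
\Delta(W)=\mathbb E\Big[\max_{\|\delta\|\le\epsilon}\ell(Wg(x+\delta),y)-\ell(Wg(x),y)\Big].
$$

By continuity, open and closed perturbation balls give the same suprema.

**Definition 1.** Let $D_x=\{g(x+\delta)-g(x):\|\delta\|\le\epsilon\}$, and set

$$
R_x=\max_{v\in D_x}\|v\|_2,\qquad h_x(W)=\max_{v\in D_x}\|Wv\|_\alpha,\qquad S(W)=\mathbb E h_x(W),\qquad \hat S(W)=\hat{\mathbb E}h_x(W).
$$

The *transfer constant* and the *pooled sensitivity (PS) score* are

$$
\Gamma=\sup_{L_\alpha(W)\le1}S(W),\qquad \mathrm{PS}=\max_{L_\alpha(W)\le1}\hat S(W).
$$

Each $h_x$ is a seminorm with $h_x(W)\le L_\alpha(W)R_x$, so $\mathrm{PS}\le\mathrm{AS}$ on every sample. Every $(C_1,C_2)$-task satisfies

$$
\Delta(W)\le\mathbb E\min\{C_1h_x(W),C_2\}, \tag{2}
$$

with equality for $y=Wg(x)$ and $\ell(z,y)=\min\{C_1\|z-y\|_\alpha,C_2\}$.

**Theorem 1.** Let $\rho\in(0,1)$ and $t=\log(1/\rho)$. With probability at least $1-\rho$, the following holds simultaneously for all $W$, all $C_1,C_2>0$ and all $(C_1,C_2)$-tasks. With $Q=C_1L_\alpha(W)\,\mathrm{PS}$,

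$$
\Delta(W)\le Q+\min\left\{C_2\sqrt{\frac t{2n}},\ \sqrt{\frac{2QC_2t}{n}}+\frac{2C_2t}{n}\right\}.
$$

The proof is in Appx. A.1.

**Proof sketch:** Each head and truncation level gives a deterministic number that PS falls below with probability at most $\rho$. These events concern a single real random variable, so they are nested and no union bound is needed.

**Intuition:** For $\alpha=\infty$, exchanging the order of the maxima gives

$$
\mathrm{PS}=\frac1n\max\ \sum_{j=1}^c\Big\|\sum_{i\in I_j}s_i\big(g(x_i+\delta_i)-g(x_i)\big)\Big\|_2 .
$$

The maximum is over perturbations $\delta_i$, signs $s_i$ and partitions $I_1,\dots,I_c$ of the sample. Displacements are added before their length is measured, so an attack scores highly only if it moves many inputs in a common direction. For example, let $c=1$ and let $D_x$ be the segment from $0$ to a uniformly random coordinate vector. Then $\mathrm{AS}=1$. In contrast, PS is the Euclidean norm of the vector of empirical frequencies, and $\mathbb E\,\mathrm{PS}\le\sqrt{1/r+1/n}$.

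### 3.1 The Best Valid Constant

**Proposition 1.**

1. $\Gamma$ is the smallest constant such that $\Delta(W)\le C_1L_\alpha(W)\Gamma$ for all heads and tasks.
2. Let $\alpha=\infty$ and $c\ge2$. For the softmax cross-entropy loss alone, the supremum of $\Delta(W)/L_\infty(W)$ over heads and labelings lies in $[\Gamma/3,\,2\Gamma]$.
3. Let $\alpha=\infty$. Then $\mathbb E\,\mathrm{AS}\le K\sqrt{1+r/\log(2c)}\;\Gamma$. For all $c$ and $r$, there are $g$ and $P$ with $\mathrm{AS}=1$ and $\Gamma\le\sqrt{2\log(2c)/r}$.

The proof is in Appx. A.2. By parts 2 and 3, the slack in (1) can be large even for the usual classification loss and the least favorable task.

### 3.2 Other Norms and Nonlinear Heads

Write $\Gamma^{(1)}$ and $\mathrm{PS}^{(1)}$ for the quantities with one output, where the three norms agree.

For $\alpha=1$, we have $h_x(W)\le\sum_jh_x(W_j)$, with equality if only one row is nonzero. Thus $\Gamma=\Gamma^{(1)}$ and $\mathrm{PS}=\mathrm{PS}^{(1)}$ for every $c$.

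For $\alpha=2$, a standard Gaussian $\xi\in\mathbb R^c$ satisfies $\|Wv\|_2=\sqrt{\pi/2}\,\mathbb E|\xi^\top Wv|$ and $\mathbb E\|\xi^\top W\|_2\le\|W\|_F$. Hence $\Gamma^{(1)}\le\Gamma\le\sqrt{\pi/2}\,\Gamma^{(1)}$, and the same holds for PS. It is therefore enough to study optimality for $\alpha=\infty$, up to this factor.

A nonlinear head $\Phi(Wg(x))$ is covered by absorbing $\Phi$ into the loss. For example, take $z\mapsto\sum_ja_j\varsigma(\langle w_j,z\rangle+b_j)$ with a 1-Lipschitz activation $\varsigma$. Thm. 1 with $\alpha=1$ and rows $a_jw_j$ applies with $Q=C_1\mathrm{PS}^{(1)}\sum_j|a_j|\|w_j\|_2$, at any width.

## 4 Head-Specific Robustness Bound

A particular head may avoid the sensitive directions of $g$. For a fixed head, the proof of (1) already passes through $\hat S(W)$. The next result allows the head to depend on the sample. Let $G\in\mathbb R^{c\times r}$ have independent standard Gaussian entries, and set

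$$
\omega_x=\mathbb E_Gh_x(G),\qquad \hat\omega=\hat{\mathbb E}\omega_x .
$$

Thus $\hat\omega$ is the sensitivity of a random head.

**Theorem 2.** Fix $B,C_1,C_2>0$. With probability at least $1-\rho$,

$$
\sup_{\|W\|_F\le B}\Big|(\mathbb E-\hat{\mathbb E})\min\{C_1h_x(W),C_2\}\Big|\le
\varepsilon_n:=K\Big(\frac{C_1^2C_2B^2\hat\omega^2}{n}\Big)^{1/3}+3C_2\sqrt{\frac{\log(4/\rho)}{2n}} .
$$

On this event, $\Delta(W)\le C_1\hat S(W)+\varepsilon_n$ for all such $W$ and all $(C_1,C_2)$-tasks.

The proof is in Appx. A.3.

**Proof sketch:** We cover the set of heads in the seminorm $\hat S$ and chain over the covers. Truncation at $C_2$ turns the resulting first-moment control into variance control.

**Intuition:** By the equality case of (2), the theorem estimates the exact worst-case gap of every head. The dimension enters only through $\hat\omega$. For instance, let $\alpha=\infty$ and suppose that each $D_x$ lies in a $k$-dimensional subspace, which may vary with $x$. Then $\hat\omega\le(\sqrt k+\sqrt{2\log c})\,\mathrm{AS}$.

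## 5 Optimality of the Pooled Sensitivity Score

In this section $\alpha=\infty$, and we fix the scale by assuming $R_x\le1$ almost surely.

**Definition 2.** A *certificate* is a measurable function $U$ of the sample, which may depend arbitrarily on $g$, such that $\Pr(U\ge\Gamma)\ge3/4$ for every $P$ under which $R_x\le1$ almost surely.

By Prop. 1, any label-free score that is valid for all heads and tasks at this confidence is a certificate. The proof of Thm. 1 shows that, with $t=\log4$,

$$
U_{\rm PS}=\min\big\{1,\ \mathrm{PS}+\sqrt{2t\,\mathrm{PS}/n}+2t/n\big\}
$$

is one. We ask how far a certificate must overshoot when $\Gamma\le\gamma$. Define

$$
u=\frac{cr}{n\gamma},\qquad
\psi(u)=\begin{cases}\sqrt u,&u\le1,\\[2pt] \big(u/\log(eu)\big)^{1/3},&u>1,\end{cases}
\qquad H=\log(ecr),\qquad u_*=\max\Big\{1,\frac{r^{3/2}}{H^4}\Big\}.
$$

The function $\psi$ is continuous and increasing. Throughout this section, $0<\gamma\le1/2$ and $r\ge K_0\log(2c)$, where $K_0$ is a sufficiently large universal constant.

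**Theorem 3.** If $\Gamma\le\gamma$ and $u\le u_*$, then

$$
\mathbb E(\mathrm{PS}-\Gamma)_+\le K\gamma\,\psi(u).
$$

Without the restriction on $u$, the left-hand side is at most $K\gamma\min\{u^{1/3},\sqrt r\}$.

**Theorem 4.** Let the perturbation be measured in any $L_p$ norm, $1\le p\le\infty$, and put

$$
\phi=\min\big\{1/\gamma,\ \psi(u),\ \max\{1,\sqrt r/H\}\big\}.
$$

There are a ReLU network $g$, with $O(r)$ inputs and size polynomial in $r$, and a distribution $P_0$ with $R_x\le1$ and $\Gamma\le\gamma$, such that every certificate satisfies

$$
\Pr_{P_0}\big(U\ge\gamma+\gamma\phi/K\big)\ge1/2 .
$$

**Corollary 1.** For $u\le u_*$, up to universal constants,

$$
\inf_U\ \sup_{(g,P):\,\Gamma\le\gamma}\mathbb E(U-\Gamma)_+\ \asymp\
\begin{cases}
\sqrt{\dfrac{\gamma cr}{n}},& n\gamma\ge cr,\\[10pt]
\min\left\{1,\Big(\dfrac{\gamma^2cr}{n\log(ecr/(n\gamma))}\Big)^{1/3}\right\},& n\gamma<cr,
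\end{cases}
$$

and $U_{\rm PS}$ attains this rate. For $u>u_*$, $U_{\rm PS}$ is optimal up to a factor $KH$ and an additive term $K/n$.

The proofs are in Appx. A.4 to A.6.

**Proof sketch:** For $u\le1$, the upper bound follows by chaining. For $u>1$, we split $h_x(W)$ at a threshold. We treat the small part as in Thm. 2 and the large part by adding Gaussian noise to the head. For the lower bound, each sensitive input can be moved along a random subset of exponentially many directions. We make $c$ of these directions more frequent than the others. This raises $\Gamma$, but $n$ samples cannot detect the change.

**Intuition:** Suppose a fraction $q$ of the inputs is sensitive, so that each output has about $nq/c$ informative samples. Ignoring logarithms, these samples cannot find one shared direction among $e^{nq/c}$ candidates. That many candidates can be nearly orthogonal, with correlations of order $\sqrt{nq/(cr)}$. Hence $\Gamma\approx q$ is indistinguishable from $\Gamma\approx q\sqrt{nq/(cr)}$. Setting the second value equal to $\gamma$ gives the cube root.

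## 6 Discussion

**Significance:** For small $\eta$, a sample size of order $cr/(\gamma\eta^2)$ is necessary and sufficient to certify all downstream tasks with expected overshoot $\eta\gamma$. No sample size achieves this for the AS score. Pooling also helps well below this sample size, because the overshoot then grows only as a cube root.

**Comparison of the theorems:** Thm. 1 gives one number per representation, and Thm. 2 gives one per head. The cube-root term in Thm. 2 is also sharp. Take $r=\lceil n\gamma/c\rceil$, $B=\sqrt c$ and $C_1=C_2=1$. By Lemma 1 below, this term is $O(\gamma)$ in expectation. On the other hand, any simultaneous upper confidence bound on $S$, maximized over $L_\infty(W)\le1$, is a certificate. By Thm. 4, it overshoots $S$ by order $\gamma$ at some head.

**Clarification:** Our results are statistical, and we report no experiments. Like AS, the PS score is defined by a nonconvex maximization. A gradient attack estimates it from below, whereas a guarantee requires an upper bound on the maximum. The gain also depends on the representation. If $g$ is linear, all sets $D_x$ coincide and $\mathrm{PS}=\mathrm{AS}=\Gamma$. Finally, we leave open the logarithmic factor for $u>u_*$ and the exact additive rate for $\alpha=2$.

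## 7 Conclusion

The worst-case loss of robustness under linear probing is governed by how far an adversary can move many inputs along a few common directions. The pooled sensitivity score measures this from unlabeled data. It strengthens the AS bound on every sample, covers all tasks at once, and attains the minimax rate for certification.

## References

[1] L. F. Nern, H. Raj, M. Georgi, Y. Sharma. On transfer of adversarial robustness from pretraining to downstream tasks. NeurIPS, 2023. arXiv:2208.03835.

[2] A. Shafahi et al. Adversarially robust transfer learning. ICLR, 2020.

[3] S. Zhu, X. Zhang, D. Evans. Learning adversarially robust representations via worst-case mutual information maximization. ICML, 2020.

[4] A. T. Nguyen, S. N. Lim, P. Torr. Task-agnostic robust representation learning. arXiv:2203.07596.

[5] A. Petrov, M. Kwiatkowska. Robustness of unsupervised representation learning without labels. arXiv:2210.04076.

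[6] M. Liu, Z. Huang, H. Li, Y. Kim, Y. Xing. How to enhance downstream adversarial robustness (almost) without touching the pre-trained foundation model? arXiv:2504.10850.

[7] A. Watkins, T. Nguyen-Tang, E. Ullah, R. Arora. Adversarially robust multi-task representation learning. NeurIPS, 2024.

[8] Y. Wang, R. Arora. Adversarially robust hypothesis transfer learning. ICML, 2024.

[9] D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. ICML, 2019.

[10] P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. ICML, 2020.

[11] H. T. M. Chu. Concave certificates: geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311.

[12] W.-K. Mak, D. Morton, R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett., 1999.

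[13] Z. Artstein, R. Vitale. A strong law of large numbers for random compact sets. Ann. Probab., 1975.

[14] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Math., 1989.

[15] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying sums of norms. FOCS, 2023.

[16] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[17] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Relat. Fields, 2016.

[18] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[19] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[20] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[21] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

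[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## A Proofs and Auxiliary Results

Besides the Hoeffding and Chernoff bounds, symmetrization and Massart's finite class lemma, we use the following standard results.

- **(F1) Dual Sudakov inequality** [20, Sec. 3.3]. For a seminorm $F$ on a Euclidean space, the ball of radius $B$ contains an $a$-net in $F$ of size at most $\exp(KB^2(\mathbb EF(G))^2/a^2)$, where $G$ is standard Gaussian.
- **(F2) Rademacher bound** [21, Thm. 3.3]. For a class of $[0,1]$-valued functions with empirical Rademacher complexity $\hat{\mathfrak R}$, with probability at least $1-\rho$, every member satisfies $(\mathbb E-\hat{\mathbb E})f\le2\hat{\mathfrak R}+3\sqrt{\log(2/\rho)/(2n)}$.
- **(F3) Bernstein maximal inequality** [22, Ch. 2]. For $m$ functions with $|f|\le b$ and $\mathbb Ef^2\le v$, we have $\mathbb E\max_f(\hat{\mathbb E}-\mathbb E)f\le K\big(\sqrt{v\log(2m)/n}+b\log(2m)/n\big)$.
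- **(F4) Gaussian concentration** [22, Ch. 5]. If $F$ is $R$-Lipschitz, then $F(G)-\mathbb EF(G)$ is sub-Gaussian with variance proxy $R^2$.
- **(F5) Change of measure** [22, Ch. 4]. For probability measures $\mu,\nu$ and bounded $F$, we have $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F$.
- **(F6) Random sign matrices** [23, Thm. 4.4.5]. An $s\times r$ matrix of independent uniform signs has operator norm at most $K(\sqrt s+\sqrt r+z)$ with probability at least $1-2e^{-z^2}$.

Three lemmas precede the main proofs.

**Lemma 1.** Let $\alpha=\infty$. Then $\omega_x\ge\sqrt{2/\pi}\,R_x$, $\ \omega_x\ge R_x\sqrt{\log(2c)}/K$, and $\mathbb E\omega_x\le\Gamma(\sqrt r+\sqrt{2\log c})$.

*Proof.* A longest vector of $D_x$ gives $\omega_x\ge R_x\mathbb E\max_{j\le c}|\xi_j|$ for independent standard Gaussians $\xi_j$. This implies both lower bounds. Further, $\mathbb E\omega_x=\mathbb E_GS(G)\le\Gamma\,\mathbb EL_\infty(G)$. Each row norm of $G$ has mean at most $\sqrt r$, so (F4) gives $\mathbb EL_\infty(G)\le\sqrt r+\sqrt{2\log c}$. ∎

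**Lemma 2.** For any $\alpha$ and $B,\tau>0$, the class $\{x\mapsto\min\{h_x(W),\tau\}:\|W\|_F\le B\}$ satisfies $\hat{\mathfrak R}\le K(\tau B^2\hat\omega^2/n)^{1/3}$.

*Proof.* By rescaling $g$, assume $\tau=1$. Put $a=B\hat\omega$ and $f_W(x)=\min\{h_x(W),1\}$. The claim is trivial if $a=0$ or $a^2\ge n$, so suppose $0<a^2<n$. Since $h_x$ is a seminorm,

$$
\hat{\mathbb E}|f_W-f_V|\le\hat S(W-V).
$$

For $k\ge1$, (F1) gives a $2^{-k}$-net in $\hat S$ of size at most $\exp(Ka^24^k)$. Let $W^k$ be a net point nearest to $W$, and let $W^0=0$. Then $\hat{\mathbb E}|f_W-f_{W^k}|\le2^{-k}$ for all $k\ge0$.

An increment $f_{W^k}-f_{W^{k-1}}$ is bounded by $1$ in absolute value, so its empirical second moment is at most $3\cdot2^{-k}$. There are at most $\exp(Ka^24^k)$ increments at level $k$. Massart's lemma gives, for every $m\ge0$,

$$
\hat{\mathfrak R}\le2^{-m}+K\sum_{k=1}^m\sqrt{\frac{2^{-k}a^24^k}{n}}\le2^{-m}+\frac{Ka2^{m/2}}{\sqrt n}.
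$$

Choose $2^{-m}$ within a factor two of $(a^2/n)^{1/3}$. ∎

**Lemma 3.** There is a universal $A\ge1$ with the following property. Let $\mathcal I\subseteq\{0,1\}^r$ have $m$ elements. In each case below, there are vectors $v_i\in\{\pm r^{-1/2}\}^r$, $i\in\mathcal I$, computed from $i$ by a Boolean circuit of size polynomial in $r$, that satisfy the stated conclusion.

1. If $m\le e^{r/16}$, then $|\langle v_i,v_j\rangle|\le1/2$ for all $i\ne j$.
2. If $0<\eta\le1$ and $\log(2m)\le\eta^2r$, then $\sum_i(|\langle w,v_i\rangle|-A\eta)_+^2\le A^2$ for all $\|w\|_2\le1$.

*Proof.* Identify $\{0,1\}^r$ with $\mathbb F_{2^r}$, and draw a uniformly random polynomial of degree less than $3r$. Let the bits of its value at $i$ determine the signs of $v_i$. Any $3r$ or fewer of these vectors are independent and uniform. Each realization is computed by a circuit of polynomial size.

In case 1, a given pair fails with probability at most $2e^{-r/8}$, and $\binom m2\,2e^{-r/8}<1$.

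In case 2, let $s=\lceil\eta^{-2}\rceil\le2\eta^{-2}<3r$. There are at most $m^s\le e^{2r}$ subsets of size $\min\{s,m\}$. Apply (F6) with $z=2\sqrt r$ to each of them. For a universal $A$, some realization satisfies

$$
\sum_{i\in I}\langle w,v_i\rangle^2\le A^2\qquad\text{for all }|I|\le s,\ \|w\|_2\le1 .
$$

Since $s\eta^2\ge1$, fewer than $s$ indices can have $|\langle w,v_i\rangle|>A\eta$. Applying the display to these indices proves the claim. ∎

### A.1 Proof of Theorem 1

For $L_\alpha(V)\le1$ and $\tau>0$, let $\mu=\mu(V,\tau)=\mathbb E\min\{h_x(V),\tau\}$. The corresponding empirical mean is at most PS. Define the deterministic number

$$
\theta(V,\tau)=\mu-\min\big\{\tau\sqrt{t/(2n)},\ \sqrt{2\mu\tau t/n}\big\}.
$$

Hoeffding's inequality or the multiplicative Chernoff bound, according to which term is smaller, gives $\Pr(\mathrm{PS}<\theta(V,\tau))\le\rho$.

Let $\theta^*=\sup_{V,\tau}\theta(V,\tau)$, and take a nondecreasing sequence of values $\theta_k$ tending to $\theta^*$. The event $\{\mathrm{PS}<\theta^*\}$ is the increasing union of the events $\{\mathrm{PS}<\theta_k\}$, so it has probability at most $\rho$. Outside it, for all $V$ and $\tau$,

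$$
\mu\le\mathrm{PS}+\tau\sqrt{t/(2n)}\qquad\text{and}\qquad\mu\le\mathrm{PS}+\sqrt{\mu a},\quad\text{where }a=2\tau t/n .
$$

The second inequality implies $\sqrt\mu\le\sqrt{\mathrm{PS}}+\sqrt a$, and hence $\mu\le\mathrm{PS}+\sqrt{a\,\mathrm{PS}}+a$.

For $W\ne0$, take $V=W/L_\alpha(W)$ and $\tau=C_2/(C_1L_\alpha(W))$. By (2), $\Delta(W)\le C_1L_\alpha(W)\mu$, which gives the theorem. The case $W=0$ is trivial.

If $R_x\le1$, taking $\tau=1$ and the supremum over $V$ also shows that $U_{\rm PS}$ is a certificate. ∎

### A.2 Proof of Proposition 1

*Part 1.* The inequality follows from (2). Its sharpness follows from the equality case of (2) by letting $C_2\to\infty$.

*Part 2.* The gradient of the cross-entropy loss in the logits has $L_1$ norm at most $2$, which gives the upper bound.

For the lower bound, fix $W$ with $L_\infty(W)\le1$. Split its rows into at most three blocks of at most $\lfloor c/2\rfloor$ rows each. Some block $V$ has $S(V)\ge S(W)/3$. Let $\tilde W$ consist of the rows $\pm V_j$, padded with zero rows. Choose the label $y(x)$ to maximize $\max_{v\in D_x}\langle-\tilde W_y,v\rangle$. The maximal value is $h_x(V)$.

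If the entries of $z$ sum to zero, the derivative of $s\mapsto\ell(sz,y)$ at $0$ is $-z_y$. The rows of $\tilde W$ sum to zero, so Fatou's lemma gives

$$
\liminf_{s\downarrow0}\Delta(s\tilde W)/s\ge S(V)\ge S(W)/3 .
$$

Since $L_\infty(s\tilde W)\le s$, the claim follows.

*Part 3.* The upper bound follows from Lemma 1. For the example, choose inputs $x_v$, indexed by $v\in\{\pm r^{-1/2}\}^r$, at mutual distance greater than $2\epsilon$. Let $P$ be uniform on them, and let

$$
g(x)=\sum_vv\,(1-\|x-x_v\|/\epsilon)_+ .
$$

Then $D_{x_v}$ is the segment from $0$ to $-v$, so $\mathrm{AS}=1$. If $L_\infty(W)\le1$, each $\langle W_j,v\rangle$ is sub-Gaussian with variance proxy $1/r$. Therefore $S(W)\le\sqrt{2\log(2c)/r}$. ∎

### A.3 Proof of Theorem 2

Apply (F2), with $\rho/2$ in place of $\rho$, to the functions $f_W=\min\{C_1h_x(W)/C_2,1\}$ and to the functions $1-f_W$. Both classes have the same Rademacher complexity. By Lemma 2, it is at most $K(C_1^2B^2\hat\omega^2/(C_2^2n))^{1/3}$. Multiplying by $C_2$ gives the first claim, and (2) gives the second. ∎

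### A.4 Proof of Theorem 3

All suprema below are over $L_\infty(W)\le1$. Such heads satisfy $\|W\|_F^2\le c$ and $h_x(W)\le1$. Note that $(\mathrm{PS}-\Gamma)_+\le\sup_W(\hat S-S)(W)$, and that $\mathbb E\omega_x\le3\gamma\sqrt r$ by Lemma 1.

Symmetrization, Lemma 2 and Jensen's inequality give, for every $\tau>0$,

$$
\mathbb E\sup_W(\hat{\mathbb E}-\mathbb E)\min\{h_x(W),\tau\}\le K\Big(\frac{\tau c\gamma^2r}{n}\Big)^{1/3}=K\gamma(\tau u)^{1/3}. \tag{3}
$$

The second claim of the theorem follows from (3) with $\tau=1$ and from $\mathbb E\,\mathrm{PS}\le\mathbb ER_x\le4\gamma\sqrt r$. It remains to prove the first claim.

**Case $u\le1$.** For $k\ge1$, the unit ball of $L_\infty$ contains a $2^{-k}$-net in that norm of size at most $(3\cdot2^k)^{cr}$. Let $W^k$ be a nearest net point to $W$, let $W^0=0$, and put $b_k=3\cdot2^{-k}$. The increment $f=h_x(W^k)-h_x(W^{k-1})$ satisfies

$$
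|f|\le h_x(W^k-W^{k-1})\le b_k,\qquad \mathbb Ef^2\le b_kS(W^k-W^{k-1})\le b_k^2\gamma .
$$

There are at most $e^{Kkcr}$ increments at level $k$. Summing (F3) over the levels gives

$$
\mathbb E\sup_W(\hat S-S)\le K\sum_{k\ge1}2^{-k}\Big(\sqrt{\frac{\gamma kcr}{n}}+\frac{kcr}{n}\Big)\le K\gamma(\sqrt u+u)\le K\gamma\sqrt u .
$$

**Case $1<u\le r^{3/2}/H^4$.** Set

$$
\Lambda=\log(eu),\qquad q=\gamma\psi(u),\qquad\sigma=\frac{q}{\gamma\sqrt r},\qquad\lambda=\frac\Lambda4,\qquad\tau=\sigma\sqrt{2\lambda}.
$$

These choices give

$$
\sigma\,\mathbb E\omega_x\le3q,\qquad\frac{c}{n\sigma^2}=\Lambda q,\qquad\tau^2=\frac{c}{2nq},\qquad\gamma\le e^\lambda\gamma\le Kq. \tag{4}
$$

We show that $\mathbb E\,\mathrm{PS}\le Kq$.

*Step 1: decomposition.* Define

$$
Z_x(V)=\min\big\{1,\ (h_x(V)-\sigma\omega_x-\tau)_+\big\},\qquad\bar Z_x(W)=\mathbb E_GZ_x(W+\sigma G).
$$

By convexity, at least one of $h_x(W\pm\sigma G)$ is at least $h_x(W)$. By symmetry of $G$, we thus have $h_x(W+\sigma G)\ge h_x(W)$ with probability at least $1/2$. Since $h_x(W)\le1$, this gives $2\bar Z_x(W)\ge(h_x(W)-\sigma\omega_x-\tau)_+$. Consequently,

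$$
h_x(W)\le\min\{h_x(W),\tau\}+\sigma\omega_x+2\bar Z_x(W). \tag{5}
$$

By (4), the middle term contributes at most $3q$ to $\mathbb E\,\mathrm{PS}$.

*Step 2: the truncated term.* By (3) and (4), the first term of (5) contributes at most

$$
\gamma+K(\tau\Lambda)^{1/3}q\le\gamma+Kq\Big(\frac{c\Lambda^2}{nq}\Big)^{1/6}.
$$

Since $\Lambda\le3H/2$ and $H\ge1$,

$$
\frac{c\Lambda^2}{nq}=\frac{u^{2/3}\Lambda^{7/3}}{r}\le\frac{\Lambda^{7/3}}{H^{8/3}}\le K. \tag{6}
$$

The contribution is therefore at most $Kq$.

*Step 3: the population mean of $\bar Z$.* The triangle inequality gives

$$
Z_x(W+\sigma G)\le h_x(W)+\sigma\big(h_x(G)-\omega_x-\sqrt{2\lambda}\big)_+ .
$$

The function $h_x$ is $R_x$-Lipschitz in the Frobenius norm. For $0<R_x\le1$, (F4) and Lemma 1 yield

$$
\mathbb E_G\big(h_x(G)-\omega_x-\sqrt{2\lambda}\big)_+\le\int_0^\infty e^{-(\sqrt{2\lambda}+s)^2/(2R_x^2)}\,ds\le e^{-\lambda}R_x\sqrt{\pi/2}\le2e^{-\lambda}\omega_x .
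$$

The final bound is trivial if $R_x=0$. Hence, for every $W$,

$$
\mathbb E\bar Z_x(W)\le\gamma+6e^{-\lambda}q. \tag{7}
$$

*Step 4: the empirical mean of $\bar Z$.* Let

$$
F(V)=n\lambda\,\hat{\mathbb E}Z_x(V)-n(e^\lambda-1)\,\mathbb EZ_x(V).
$$

For $z\in[0,1]$ we have $e^{\lambda z}\le1+(e^\lambda-1)z$. So for each fixed $V$, the expectation of $e^{F(V)}$ over the sample is at most $1$. By Fubini's theorem and Jensen's inequality, $Y=\log\mathbb E_Ge^{F(\sigma G)}$ satisfies $\mathbb EY\le0$.

The KL divergence of the law of $W+\sigma G$ from that of $\sigma G$ is at most $c/(2\sigma^2)$. By (F5), simultaneously for all $W$,

$$
\hat{\mathbb E}\bar Z_x(W)\le\frac{e^\lambda-1}{\lambda}\,\mathbb E\bar Z_x(W)+\frac{c}{2\lambda n\sigma^2}+\frac{Y}{\lambda n}.
$$

Using $(e^\lambda-1)/\lambda\le e^\lambda$, (4) and (7), we obtain

$$
\mathbb E\sup_W\hat{\mathbb E}\bar Z_x(W)\le e^\lambda\gamma+6q+2q\le Kq .
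$$

All three terms of (5) thus contribute at most $Kq$. ∎

### A.5 Proof of Theorem 4

The construction has parameters $N=2^k$ with $k\ge1$, $q\in(0,1]$, $\beta\in[0,1)$ and $0<p<p'\le1$, where $pN$ is an integer. (In this proof $p$ denotes a probability.) It also uses vectors $v_{l,j}$, for $l\in[c]$ and $j\in\mathbb F_N$, from Lemma 3. Our choices will satisfy $\log_2(2cN)\le r$, so the indices $(l,j)$ fit into $r$ bits.

*Step 1: the network.* A code word $z$ consists of an activity bit, a group $l\in[c]$ and two elements $a,b\in\mathbb F_N$. Let $I$ be the first $pN$ elements of $\mathbb F_N$ in lexicographic order, and let

$$
T_z=\{j\in\mathbb F_N:aj+b\in I\}.
$$

For uniform $a$ and $b$, the events $\{j\in T_z\}$ are pairwise independent and have probability $p$. For active $z$, define $v(z,j)=v_{l,j}$ if $j\in T_z$ and $v(z,j)=\beta v_{l,j}$ otherwise. For inactive $z$, let $v(z,j)=0$.

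The input $x_z$ lists the bits of $z$ as coordinates $\pm2\epsilon$, followed by $k$ zeros. Put $\epsilon'=\epsilon/k$. The network performs three operations.

1. It maps each coordinate $\xi$ to $\mathrm{clip}_{[0,1]}(\xi/\epsilon'+1/2)$. This is an exact bit whenever $|\xi|\ge\epsilon'/2$.
2. It reads these values as $(z,j)$ and computes $v(z,j)$ by simulating a Boolean circuit. Each coordinate of $v(z,j)$ is a fixed linear combination of four output bits of the circuit.
3. It clips every output coordinate to $[-\nu/\sqrt r,\nu/\sqrt r]$. Here $\nu=\mathrm{clip}_{[0,1]}(2\min|\xi|/\epsilon'-1)$, with the minimum over the last $k$ input coordinates.

A ReLU network of polynomial size implements these operations exactly.

An admissible perturbation changes each coordinate by at most $\epsilon$, so $z$ is always read correctly. If $\nu=0$, the output is zero, and in particular $g(x_z)=0$. If $\nu>0$, all bits are exact. The output then lies on the segment from $0$ to $v(z,j)$, because all coordinates of $v(z,j)$ have the same magnitude. Every endpoint $v(z,j)$ is reached by setting the last $k$ coordinates to $\pm\epsilon'$, which is admissible in every $L_p$ norm. Thus

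$$
R_{x_z}\le1,\qquad h_{x_z}(W)=\max_j\|Wv(z,j)\|_\infty .
$$

*Step 2: the distributions.* Under $P_0$, the word is active with probability $q$, and $l,a,b$ are independent and uniform. For $J\in\mathbb F_N^c$, define $P_J$ by its density with respect to $P_0$. The density is $1$ on inactive words, and on active words of group $l$ it is

$$
1+\frac{p'-p}{p(1-p)}\big(\mathbf 1\{J_l\in T_z\}-p\big).
$$

This preserves the law of the activity bit and the group. On active words of group $l$, it raises the probability of $J_l\in T_z$ to $p'$. The head with rows $v_{l,J_l}$ shows that

$$
\Gamma(P_J)\ge\gamma':=q\big(\beta+(1-\beta)p'\big).
$$

*Step 3: indistinguishability.* Put $\kappa=(p'-p)^2/(p(1-p))$ and $M=2nq/c+\log(8c)$. We claim that

$$
N\ge20c(1+\kappa)^M\quad\Longrightarrow\quad\Pr_{P_0}(U\ge\gamma')\ge1/2\ \text{ for every certificate }U. \tag{8}
$$

Let $\bar P$ be the average of $P_J^n$ over uniform $J$, and let $m_l$ be the number of active samples in group $l$. We have $\Pr(m_l>M)\le e^{-M+(e-1)nq/c}\le1/(8c)$. Hence $\max_lm_l\le M$ with probability at least $7/8$.

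The activity bits and groups have the same law under $P_0^n$ and $\bar P$. Condition on values of them with $\max_lm_l\le M$. By pairwise independence, the conditional $\chi^2$ divergence of $\bar P$ from $P_0^n$ satisfies

$$
1+\chi^2=\mathbb E_{J,J'}\prod_{l=1}^c\big(1+\kappa\mathbf 1\{J_l=J'_l\}\big)^{m_l}\le\Big(1+\frac{(1+\kappa)^M}{N}\Big)^c\le e^{1/20},
$$

where $J$ and $J'$ are independent and uniform. The conditional total variation distance is at most $\sqrt{\chi^2}/2\le1/8$, so the unconditional distance is at most $1/4$. Since $\bar P(U\ge\gamma')\ge3/4$, this proves (8).

It remains to choose the parameters. Let $A$ be the constant of Lemma 3.

*Step 4: the case $\phi\le24A$.* Let $N$ be the largest power of two not exceeding $e^{r/32}$. For large $K_0$ we have $cN\le e^{r/16}$ and $\log_2(2cN)\le r$, so we may take the vectors of Lemma 3(1). Set

$$
\beta=0.9,\qquad p=\tfrac12,\qquad p'=\tfrac12+\tfrac1{40}\min\{1,\sqrt u\},\qquad q=\gamma/0.95 .
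$$

If $\|w\|_2\le1$ and $v,v'$ are two of the vectors, then $\langle w,v\rangle^2+\langle w,v'\rangle^2\le3/2<2\beta^2$. So for $L_\infty(W)\le1$, at most $c$ indices $(l,j)$ have $\|Wv_{l,j}\|_\infty>\beta$. For each index, an active word has group $l$ and $j\in T_z$ with probability $p/c$. Unless this happens for one of those indices, $h_x(W)\le\beta$. Therefore

$$
\Gamma(P_0)\le q\big(\beta+(1-\beta)p\big)=\gamma .
$$

Here $\kappa=\min\{1,u\}/400$ and $nq/c=r/(0.95u)$, so

$$
\log\big(20c(1+\kappa)^M\big)\le\log(20c)+\frac r{190}+\frac{\log(8c)}{400}\le\frac r{32}-\log2\le\log N
$$

for large $K_0$. Thus (8) applies, with $\gamma'\ge\gamma+\gamma\min\{1,\sqrt u\}/400$. If $u\le1$, then $\phi\le\sqrt u$. If $u>1$, then $\phi/(24A)\le1$. In both cases $\gamma'\ge\gamma+\gamma\phi/K$.

*Step 5: the case $\phi>24A$.* Now $u>1$ and $\phi\le\sqrt r/H$. Let $\eta$ be the integer power of two in $[3/\phi,6/\phi)$, so that $\eta<1/4$. Set

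$$
\beta=0,\qquad p=\eta^2,\qquad p'=1,\qquad q=\frac{\gamma}{2A\eta}.
$$

Then $\gamma\phi/(12A)\le q\le\gamma\phi/6\le1$ and $1+\kappa=\eta^{-2}$. Let $N$ be the power of two in $[20c\eta^{-2M},40c\eta^{-2M})$. Since $M\ge1$, the number $pN$ is an integer, and the hypothesis of (8) holds.

We next check the hypothesis of Lemma 3(2). From $\phi\le\psi(u)$ we get $\phi^3\log\phi\le u/3$. Using also $1/\eta\le\phi\le\sqrt r$ and $nq/c\le r\phi/(6u)$, we find

$$
\begin{aligned}
\log(2cN)&\le\log(80c^2)+2\log(8c)\log\phi+\frac{4nq}{c}\log\phi\\
&\le5H^2+3H^2+\frac{2r}{9\phi^2}\ \le\ \frac{9r}{\phi^2}\ \le\ \eta^2r .
\end{aligned}
$$

In particular $\log_2(2cN)\le r$, and we may take the vectors of Lemma 3(2). For $L_\infty(W)\le1$ and an active word of group $l$,

$$
h_{x_z}(W)\le A\eta+\Big(\sum_{i=1}^c\sum_{j\in T_z}\big(|\langle W_i,v_{l,j}\rangle|-A\eta\big)_+^2\Big)^{1/2}.
$$

Under $P_0$, given that the word is active, each index $(l,j)$ occurs in this sum with probability $p/c$. The double sum therefore has conditional mean at most $c\,(p/c)A^2=A^2\eta^2$. By Jensen's inequality, $\Gamma(P_0)\le2A\eta q=\gamma$. Finally, (8) applies with

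$$
\gamma'=q\ge\frac{\gamma\phi}{12A}\ge\gamma+\frac{\gamma\phi}{24A}. \qquad ∎
$$

### A.6 Proof of Corollary 1

Let $u\le u_*$. Then $\psi(u)\le\max\{1,\sqrt r/H\}$, so $\gamma\phi=\min\{1,\gamma\psi(u)\}$, which is the stated rate. Thm. 4 gives the lower bound. For the upper bound, $U_{\rm PS}\le1$ and

$$
\mathbb E(U_{\rm PS}-\Gamma)_+\le\mathbb E(\mathrm{PS}-\Gamma)_++K\sqrt{\mathbb E\,\mathrm{PS}/n}+K/n. \tag{9}
$$

Thm. 3 bounds the first term by $K\gamma\psi(u)$. If $u\le1$, then $\mathbb E\,\mathrm{PS}\le K\gamma$ and $1/n\le\gamma u$. If $1<u\le u_*$, then $\mathbb E\,\mathrm{PS}\le K\gamma\psi(u)$, and $1/n\le K\gamma\psi(u)$ by (6). In both cases (9) is at most $K\gamma\psi(u)$.

For $u>u_*$, Thm. 3 and (9) give the upper bound $K\min\{1,\gamma u^{1/3},\gamma\sqrt r\}+K/n$. Since $\psi$ is increasing,

$$
\psi(u)\ge\psi\big(\min\{u,r^{3/2}\}\big)\ge\frac{\min\{u^{1/3},\sqrt r\}}{(2H)^{1/3}} .
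$$

The upper bound is therefore at most $KH\gamma\phi+K/n$, and Thm. 4 completes the proof. ∎
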